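# Hypothesis testing for binary regression with an arbitrary design: the exact worst-case efficiency against weak signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare testing the global null in binary regression with testing it in the Gaussian linear model that has the same design and the same Fisher information. The design is arbitrary. The link is symmetric and twice differentiable at zero, with positive slope. We first consider alternatives whose linear predictors tend to zero uniformly but are otherwise arbitrary. Over these, the worst-case relative efficiency of binary regression is exactly $\sqrt{1-\sigma}$, where $\sigma$ is the limiting norm, over delocalized vectors, of the entrywise square of the hat matrix. This index equals $1/r$ for a one-way layout with $r$ replicates and $\lim p/n$ for Gaussian covariates with $p<n$. We obtain necessary and sufficient conditions on the design for the two models to agree on all such alternatives, either sharply or up to a constant factor. When the largest leverage is $o(1/\log p)$, the restriction on the linear predictors can be dropped, and every Gaussian detection boundary holds in binary regression with the same constant.

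## 1. Introduction

Much is known about the smallest signal that can be detected in a Gaussian linear model. Sharp boundaries are available for orthogonal, incoherent and several correlated designs [Donoho and Jin (2004), Hall and Jin (2010), Ingster, Tsybakov and Verzelen (2010), Arias-Castro, Candès and Plan (2011)]. In case–control sequencing studies and many other applications, the response is binary. It is tempting to match Fisher informations and use the Gaussian answer. This paper asks for which designs that is correct, and how much is lost when it is not.

Mukherjee, Pillai and Lin (2015), henceforth MPL, discovered that the answer depends on the design. Consider a one-way layout with $p$ groups and $r$ replicates. If $r=1$, no two-sided alternative can be detected. If $r\ge2$, dense alternatives are detected at the Gaussian rate. Sparse alternatives have the sharp Gaussian boundary when $r\gg\log p$, and are undetectable at every strength when $r\ll\log p$. MPL called $1/r$ the design matrix sparsity index. They extended their boundaries to one-way layouts with a limited number of additional rows, and left general correlated designs open.

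For a general design, even the Gaussian boundary has no known formula. We therefore compare the risks of the two models directly, for all alternatives at once. Let $H$ be the hat matrix. The role of $1/r$ is divided between two quantities: the largest leverage $h=\max_iH_{ii}$, and an index $\sigma$, which is the limiting norm of the matrix $(H_{ij}^2)$ over delocalized vectors.

First, call an alternative *weak* if its linear predictors tend to zero uniformly. Our main result is that, for every sequence of designs, the worst-case efficiency of binary regression over weak alternatives is
$$\sqrt{1-\sigma}.$$
There is no assumption on sparsity, on correlation or on the ratio $p/n$. In particular, efficiency is full exactly when, for each $\varepsilon>0$, only boundedly many leverages exceed $\varepsilon$. It is positive exactly when, for some $\varepsilon>0$, only boundedly many exceed $1-\varepsilon$. For Gaussian covariates with $p/n\to\gamma<1$, the efficiency is $\sqrt{1-\gamma}$, so $p=o(n)$ is necessary and sufficient for full efficiency.

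Second, if $h\log(2p)\to0$, every signal with a linear predictor bounded away from zero in some coordinate can be detected. The two models then have the same sharp boundary for every alternative, including those with unbounded coefficients. For the one-way layout this condition is $r\gg\log p$.

Later work on global testing with binary responses has obtained rates for sparse alternatives and random covariates [Ma, Cai and Li (2021); see Hung (2026) for private tests]. Sur, Chen and Candès (2019) found the null law of the likelihood ratio test when $p$ is proportional to $n$. Two other lines of work are closer in purpose to ours. Grama and Nussbaum (1998) proved Gaussian equivalence for nonparametric generalized linear models over smoothness classes. Channel universality replaces an observation channel by a Gaussian one with equal Fisher information. It has been proved for the mutual information of spiked models [Krzakala, Xu and Zdeborová (2016)] and for a second moment proxy for testing under dilute priors [Kunisky (2024)]. Those results concern regimes in which Fisher information determines the threshold. We compare the testing risks themselves, and we determine the loss when Fisher information is not enough.

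Section 2 introduces the two models, and Section 3 the two design indices. Section 4 treats weak signals and Section 5 treats signals of arbitrary strength. Section 6 is a discussion. The proofs are collected in the Appendix.

## 2. Preliminaries

We observe independent responses $y_i\in\{-1,1\}$ with
$$\mathbb P(y_i=1)=\theta(\mathbf x_i^t\boldsymbol\beta),\qquad i=1,\dots,n,$$
and test $H_0:\boldsymbol\beta=0$. The design $\mathbf X$, with rows $\mathbf x_i^t$, is fixed. Throughout, $\theta$ is a fixed distribution function with $\theta(z)+\theta(-z)=1$, twice differentiable at $0$, with $\theta'(0)>0$. The logistic and probit links qualify.

Let $V$ be the column space of $\mathbf X$, and let $p=\dim V\ge1$. Put $\kappa=2\theta'(0)$ and
$$\eta=\kappa\mathbf X\boldsymbol\beta\in V,\qquad g(u)=2\theta(u/\kappa)-1.$$
Then $\mathbb E_\eta y_i=g(\eta_i)$. The function $g$ is odd and nondecreasing, and $g(u)=u+o(u^2)$ at zero. The *Gaussian model with information $s$* observes
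$$Y=\sqrt s\,\eta+Z,\qquad Z\sim N(0,I_n).$$
For $s=1$, the two models have the same Fisher information at the null.

An *alternative* is either a set $\Theta\subset V$ or a prior $\pi$ on $V$. It is convenient to let priors have total mass at most one. The minimax and Bayes risks are
$$R(\Theta)=\inf_{\mathsf T}\Big\{\mathbb E_0\mathsf T+\sup_{\eta\in\Theta}\mathbb E_\eta(1-\mathsf T)\Big\},\qquad R(\pi)=\inf_{\mathsf T}\Big\{\mathbb E_0\mathsf T+\int\mathbb E_\eta(1-\mathsf T)\,d\pi\Big\},$$
where $\mathsf T$ ranges over randomized tests. We write $R_B(\cdot)$ in the binary model and $R_G(\cdot,s)$ in the Gaussian model. The latter is nonincreasing in $s$. In statements that cover both kinds of alternative, $\Theta$ denotes either.

If $L$ is the $\pi$-integrated likelihood ratio, then $R(\pi)=\mathbb E_0\min(1,L)$. Both models are dominated, so the minimax theorem gives
$$R(\Theta)=\sup\{R(\pi):\pi\text{ is a finitely supported probability on }\Theta\}.\tag{2.1}$$

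Designs and alternatives vary along a sequence, whose index we suppress. All tests are *asymptotically powerless* if $R\to1$, and some test is *asymptotically powerful* if $R\to0$.

**Definition 2.1.** A sequence of alternatives is *weak* if it is carried by $\{\|\eta\|_\infty\le\delta_n\}$ for some $\delta_n\to0$. The *worst-case efficiency* of a sequence of designs is the supremum of those $s\in(0,1]$ for which
$$R_B(\Theta)\le R_G(\Theta,s)+o(1)\quad\text{for every weak }\Theta.$$
It is zero if there is no such $s$.

Weakness limits the effect on each subject. The total signal $|\eta|$ may still diverge. In the one-way layout, the boundaries of MPL occur at weak signals when their sparsity exponent satisfies $\alpha<1/2$, and also when $\alpha>1/2$ and $r\gg\log p$.

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Products and powers of vectors are entrywise, and $\circ$ is the entrywise product of matrices. The standard normal distribution function is $\Phi$. Expectation over independent signs with mean vector $\mu$ is $\mathbb E^{(\mu)}$. For a function $f$ of signs,
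$$\partial_af=\tfrac12\big(f|_{y_a=1}-f|_{y_a=-1}\big).$$

## 3. Design matrices

Let $H$ be the orthogonal projection onto $V$, and let $h=\max_iH_{ii}$.

**Definition 3.1.** For $\delta>0$, set
$$\sigma(\mathbf X,\delta)=\max\{u^t(H\circ H)u:\ u\ge0,\ |u|\le1,\ \|u\|_\infty\le\delta\}.$$
The *index* of a sequence of designs is $\sigma=\lim_{\delta\downarrow0}\limsup_n\sigma(\mathbf X,\delta)$.

The $i$th row of $H\circ H$ sums to $H_{ii}$. Hence, for $u\ge0$,
$$\sum_iH_{ii}^2u_i^2\le u^t(H\circ H)u\le\sum_iH_{ii}u_i^2.\tag{3.1}$$
This, together with the choice of constant $u$, shows that $\limsup p/n\le\sigma\le\limsup h$. More precisely, let $N(x)$ be the number of leverages above $x$. If $N(x)$ is bounded, (3.1) gives $\sigma\le x$. If it is unbounded, taking $u$ constant on those rows gives $\sigma\ge x^2$. This proves the following.

**Proposition 3.2.** *We have $\sigma=0$ if and only if $N(x)$ is bounded for every $x>0$. We have $\sigma<1$ if and only if $N(x)$ is bounded for some $x<1$.*

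**Example 1** (One-way layout). With a fixed number $r$ of replicates and $p\to\infty$, we have $\sigma=h=1/r$.

**Example 2** (Gaussian covariates). Let the rows be independent draws from a nonsingular centered normal law, and let $p/n\to\gamma<1$. Each leverage is $\mathrm{Beta}(p/2,(n-p)/2)$, so $h-p/n\to0$ almost surely. Thus $\sigma=\gamma$, however strongly the covariates are correlated.

**Example 3** (Additive genotype coding). Let $p\to\infty$ variants have disjoint sets of carriers. Suppose each has $r_1$ carriers coded 1 and $r_2$ carriers coded 2. The blocks of $H\circ H$ have rank one, and $\sigma=(r_1+16r_2)/(r_1+4r_2)^2$. For $r_1=r_2=1$, this is $17/25$, whereas $p/n=1/2$ and $h=4/5$.

## 4. Detection boundary and asymptotic analysis for weak signals

In this section the sequence of designs is arbitrary and has index $\sigma$.

### 4.1. Lower bounds

Gaussian lower bounds for weak alternatives always carry over to binary regression.

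**Theorem 4.1.** *For every weak alternative $\Theta$ and every $s>1$,*
$$R_B(\Theta)\ge R_G(\Theta,s)-o(1).$$

When $\sigma>0$, binary regression is strictly worse for some alternative.

**Theorem 4.2.** *Let $\sigma>0$ and $b>0$. Along a subsequence, there are weak sets $\Theta$ such that*
$$R_B(\Theta)\to2\Phi\big(-\tfrac12b\sqrt{1-\sigma}\big),\qquad \limsup R_G(\Theta,s)\le2\Phi\big(-\tfrac12bs\big)\quad\text{for all }s>0.$$

### 4.2. Upper bound

The main theorem says that no weak alternative produces a larger loss.

**Theorem 4.3.** *Let $\sigma<1$. For every weak alternative $\Theta$ and every $0<s<\sqrt{1-\sigma}$,*
$$R_B(\Theta)\le R_G(\Theta,s)+o(1).$$

**Corollary 4.4.** *The worst-case efficiency of every sequence of designs is $\sqrt{1-\sigma}$. Moreover:*

1. *The index is zero if and only if, for every weak $\Theta$ and every $\varepsilon\in(0,1)$,*
$$R_G(\Theta,1+\varepsilon)-o(1)\le R_B(\Theta)\le R_G(\Theta,1-\varepsilon)+o(1).\tag{4.1}$$
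2. *If $\sigma=1$, then along a subsequence there are weak sets $\Theta$ with $R_B(\Theta)\to1$ and $R_G(\Theta,s)\to0$ for every $s>0$.*

**Remark 4.5.** A Gaussian response carries information about $\eta_i^2$ through $Y_i^2$, whereas $y_i^2=1$. Linear relations among the rows of $\mathbf X$ make $\eta_i^2$ visible in the products $y_ky_l$ with $k\ne l$. The index $\sigma$ measures the share of information that remains on the diagonal. The substance of Theorem 4.3 is that this second-order loss is the worst possible, however complicated the optimal test may be.

For the one-way layout the efficiency is $\sqrt{1-1/r}$, which quantifies the jump that MPL found between $r=1$ and $r=2$. In Example 2 it is $\sqrt{1-\gamma}$, the factor that the $F$-test pays for an unknown variance [Zhong and Chen (2011)]. Entrywise squares of projections and leave-out quadratic forms also arise in heteroscedastic linear models with many covariates [Cattaneo, Jansson and Newey (2018), Anatolyev and Sølvsten (2023)].

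## 5. Detection boundary for signals of arbitrary strength

A second condition is needed for strong signals, because a binary response saturates. Let $S_\delta=\{\eta\in V:\|\eta\|_\infty\ge\delta\}$.

**Theorem 5.1.** *For each $\delta\in(0,1]$, there are $c,C>0$, depending only on $\theta$ and $\delta$, such that for every design*
$$\max\{R_B(S_\delta),R_G(S_\delta,1)\}\le Cp^3e^{-c/h}.$$

Thus, when $p\to\infty$ and $h\log p$ stays below a small constant depending only on $\theta$, all sufficiently strong signals are detectable. The nondetectability found by MPL requires large leverage in every design.

**Theorem 5.2.** *If $h\log(2p)\to0$, then (4.1) holds for every sequence of alternatives and every $\varepsilon\in(0,1)$.*

**Remark 5.3.** The condition cannot be relaxed to $h\log p=O(1)$. Take the one-way layout with $r=\lfloor\frac12\log_2p\rfloor$, and give one uniformly chosen coefficient the value $A$. Then $\mathbb E_0L^2\le1+2^r/p\to1$ for every $A$. The Gaussian risk tends to zero when $A$ is large enough.

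Suppose that each subject carries at most $Q$ variants, coded 1 or 2, and that $\mathbf X^t\mathbf X\succeq c_0rI$. Then $h\le4Q/(c_0r)$, and Theorem 5.2 applies when $r\gg Q\log p$. It does not require any subject to carry only one variant. As an illustration, we transfer a sharp boundary for correlated covariates. Let
$$\rho^*(\alpha)=\begin{cases}\alpha-\frac12,&\frac12<\alpha<\frac34,\\[2pt](1-\sqrt{1-\alpha})^2,&\frac34\le\alpha<1.\end{cases}$$

**Corollary 5.4.** *Let $p\to\infty$ and $h\log p\to0$. Suppose that $\mathbf X^t\mathbf X=(1+o(1))r\Gamma^{-1}$ in the positive semidefinite order, where $\Gamma$ is a $p\times p$ correlation matrix such that:*

- *its eigenvalues are bounded away from zero;*
- *$|\Gamma_{jk}|\le C(1+|j-k|)^{-a}$ for fixed $C$ and $a>1$;*
- *$(\Gamma^{-1})_{jj}\to\gamma_0$ uniformly over $\sqrt p\le j\le p-\sqrt p$.*

*Fix $\alpha\in(\frac12,1)$. Let the prior give the value $\sqrt{2t\log(p)/r}$ to $\lfloor p^{1-\alpha}\rfloor$ uniformly chosen coefficients, and zero to the rest. Put*
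$$t^*=\frac{\rho^*(\alpha)}{4\theta'(0)^2\gamma_0}.$$
*In binary regression, all tests are asymptotically powerless if $t<t^*$, and some test is asymptotically powerful if $t>t^*$.*

## 6. Discussions

Two features of the design govern the comparison between binary and Gaussian regression. The index $\sigma$ determines the worst-case loss for weak signals. The leverage $h$, on the scale $1/\log p$, controls saturation. In the one-way layout both equal $1/r$.

Some questions remain. When $0<\sigma<1$, the efficiency for a particular weak alternative is only bracketed between $\sqrt{1-\sigma}$ and 1. We do not claim that $h\log p\to0$ is necessary for each individual design. Our upper bounds use Bayes and minimax tests, which need not be easy to compute. Finally, as in MPL, the null has success probability $1/2$ and no nuisance parameters. Unbalanced sampling and covariate adjustment require further work.

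## Appendix A. Proofs of Theorems 4.1 and 4.3

We move continuously from one model to the other, and differentiate a smooth version of the Bayes risk. The method follows the interpolation and cavity arguments of spin glass theory, and the derivative identity of Guo, Shamai and Verdú (2005). The design enters only through Lemma A.3.

### A.1. Layered experiments

Fix an integer $m\ge2$ and $\nu_0>0$. A *layered experiment* has links $g_0,\dots,g_M$ and weights $\lambda_0,\dots,\lambda_M\ge0$, with $\nu=\sum_j\lambda_j\in[\nu_0,2]$. It observes independent signs $y_a$, indexed by $a=(i,j)$, with means
$$\xi_a=\sqrt{\lambda_j}\,g_j(\eta_i).$$
Let $\pi$ be a nonzero prior on $V$ such that, $\pi$-almost everywhere,
$$\|\eta\|_\infty\le\delta,\qquad|g_j(\eta_i)-\eta_i|\le\delta\eta_i^2\quad\text{for all }i,j.\tag{A.1}$$
For a weak sequence of priors, (A.1) holds with $\delta\to0$ for $g$, for the identity, and for their convex combinations.

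In Sections A.1 and A.2, the constants $C$ and $O(\cdot)$ depend only on $m$ and $\nu_0$. In particular, they do not depend on $n$, $M$, $\mathbf X$ or $\pi$. We assume that $\delta$ is smaller than a constant of the same kind.

Put $\varphi(x)=(1+x^m)^{1/m}$. Then $\varphi''(x)=(m-1)x^{m-2}(1+x^m)^{1/m-2}$, so
$$x^2\varphi''(x)\le m,\qquad|(\log\varphi'')'(x)|\le(m+1)/x.\tag{A.2}$$
Define
$$\ell=\prod_a(1+\xi_ay_a),\qquad L=\int\ell\,d\pi,\qquad w=\varphi''(L),\qquad F=\mathbb E_0\varphi(L).$$
Since $\max(1,x)\le\varphi(x)\le2^{1/m}\max(1,x)$, the Bayes risk $R$ satisfies
$$0\le F-\{1+\pi(V)-R\}\le2/m.\tag{A.3}$$

Write $\langle f\rangle=L^{-1}\int f\ell\,d\pi$ for the posterior mean, and put $\overline{\mathbb E}f=\mathbb E_0[wL^2f]$. By (A.2), $\overline{\mathbb E}1\le m$. Set
$$v=\langle\eta\rangle,\qquad q=\langle\eta^2\rangle,\qquad\mathsf A=\overline{\mathbb E}|v|^2,\qquad\mathsf Q=\overline{\mathbb E}|q|^2,\qquad\mathsf S=\mathsf A+\mathsf Q.$$

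Let $d_a=\partial_aL/L=\langle\xi_a/(1+\xi_ay_a)\rangle$. Then $d_a=\sqrt{\lambda_j}\{v_i+O(q_i)\}$. Flipping $y_a$ multiplies $L$ by $1-2y_ad_a$. Together with (A.2), this gives
$$|d_a|\le C\delta,\qquad\overline{\mathbb E}|d|^2\le C\mathsf S,\qquad|\partial_a\sqrt w|\le C\sqrt w\,|d_a|.\tag{A.4}$$

**Lemma A.1.** *Let the weights be positive and continuously differentiable in $t\in(0,1)$. Let each link be either fixed or equal to $(1-t)g+t\,\mathrm{id}$, where $g$ satisfies (A.1). Then*
$$F'=\frac12\Big(\mathsf A\sum_j\lambda_j'-\mathsf Q\sum_j\lambda_j\lambda_j'\Big)+O(\delta)\Big(1+\sum_j|\lambda_j'|\Big)\mathsf S.$$

*Proof.* Let $\ell_{-a}$ be $\ell$ without its $a$th factor. Let $w_a$ be the average of $\varphi''$ between the two values of $L$ at $y_a=\pm1$. Then $w_a$ does not depend on $y_a$, and $w_a=(1+O(\delta))w$. Differentiating and averaging over $y_a$ gives
$$F'=\sum_a\mathbb E_0\Big[\varphi'(L)y_a\int\xi_a'\ell_{-a}\,d\pi\Big]=\sum_a\mathbb E_0\Big[w_a\int\xi_a\ell_{-a}\,d\pi\int\xi_a'\ell_{-a}\,d\pi\Big].$$

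Fix $a=(i,j)$, and put
$$U=\int\eta_i\ell_{-a}\,d\pi,\qquad W=\int\eta_i^2\ell_{-a}\,d\pi=(1+O(\delta))Lq_i.$$
By (A.1), the product of the two integrals in the $a$th term is
$$\tfrac12\lambda_j'U^2+O(\delta)(\lambda_j+|\lambda_j'|)(U^2+W^2).$$
Also $Lv_i=U+y_a\int\eta_i\xi_a\ell_{-a}\,d\pi$. The last integral does not depend on $y_a$, and equals $\sqrt{\lambda_j}(1+O(\delta))W$. When we square, multiply by $w_a$ and take expectations, the cross term vanishes. Hence
$$\mathbb E_0[w_aU^2]=\overline{\mathbb E}(v_i^2-\lambda_jq_i^2)+O(\delta)\overline{\mathbb E}(v_i^2+q_i^2).$$
Sum over $a$. ∎

### A.2. The main inequality

The next lemma is a form of the discrete Skorokhod isometry; see Privault (2008).

**Lemma A.2.** *Let $Z_a(y)$ take values in a Euclidean space. Write $\mathbb E=\mathbb E^{(\mu)}$, and let $\mathbb E_a$ average over $y_a$ alone. Then*
$$\mathbb E\Big|\sum_a(y_a-\mu_a)\mathbb E_aZ_a\Big|^2\le\sum_a\mathbb E|Z_a|^2+\sum_{a,b}(1-\mu_a^2)(1-\mu_b^2)\,\mathbb E[(\partial_bZ_a)^t\partial_aZ_b].$$

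*Proof.* Expand the square. The diagonal terms are at most $\mathbb E|Z_a|^2$. For $a\ne b$, use $\mathbb E_a[(y_a-\mu_a)f]=(1-\mu_a^2)\partial_af$ in both coordinates. This gives
$$(1-\mu_a^2)(1-\mu_b^2)\,\mathbb E[(\mathbb E_a\partial_bZ_a)^t\,\mathbb E_b\partial_aZ_b].$$
Given the other coordinates, $\partial_bZ_a$ depends only on $y_a$, and $\partial_aZ_b$ only on $y_b$. The inner expectations can therefore be removed. The terms with $a=b$ in the asserted double sum are nonnegative. ∎

**Lemma A.3.** *Every layered experiment satisfies*
$$\nu\mathsf Q\le\sigma(\mathbf X,\delta)^{1/2}\mathsf A+C\delta(\mathsf A+1).\tag{A.5}$$
*If all links are the identity, then*
$$\nu\mathsf Q\le\sigma(\mathbf X,\delta)\,\mathsf A+C\delta(\mathsf A+1).\tag{A.6}$$

*Proof.* Take $K=I$ for (A.5) and $K=H$ for (A.6). Define
$$B_{k,(i,j)}=K_{ki}\sqrt{\lambda_j}/\nu,\qquad D_k=\sum_aB_{ka}\partial_a.$$
Then $BB^t=K/\nu$, so $\|B\|\le C$. In both cases,
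$$|(B\xi)_k-\eta_k|\le\delta\eta_k^2.$$
Indeed, for $K=I$ this follows from (A.1), and for $K=H$ we have $B\xi=H\eta=\eta$.

Put $\omega_a=y_a/(1+\xi_ay_a)=(y_a-\xi_a)/(1-\xi_a^2)$. The discrete product rule gives
$$\partial_a(\sqrt w\,\ell)=\sqrt w\,\ell\,(\xi_a-\xi_a^2\omega_a+r_a),\qquad r_a=\frac{1-\xi_ay_a}{1+\xi_ay_a}\,\frac{\partial_a\sqrt w}{\sqrt w}.$$
By (A.4), $|r_a|\le C|d_a|$. Set
$$N=B(\xi^2\omega),\qquad e=(B\xi-\eta)+Br-N,\qquad\zeta=\eta+e.$$
For every bounded function $f$ of $\eta$, we then have
$$D_k(\sqrt wL\langle f\rangle)=\sqrt wL\langle f\zeta_k\rangle.\tag{A.7}$$

*Step 1: the error $e$ is small.* We show that
$$\overline{\mathbb E}\sum_kq_k\langle e_k^2\rangle\le C\delta^2\mathsf S.\tag{A.8}$$
The term $B\xi-\eta$ contributes at most $C\delta^4\mathsf Q$. Since $q_k\le\delta^2$, the term $Br$ contributes at most $C\delta^2\overline{\mathbb E}|d|^2$. It remains to bound
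$$\overline{\mathbb E}\sum_kq_k\langle N_k^2\rangle=\iint\mathbb E_0\Big[\ell\tilde\ell\,w\sum_k\tilde\eta_k^2N_k^2\Big]d\pi(\eta)\,d\pi(\tilde\eta),\tag{A.9}$$
where tildes refer to a second copy of the parameter.

Fix $\eta$ and $\tilde\eta$. The measure $\ell\tilde\ell\,d\mathbb P_0$ is a multiple of the product measure with means $\mu_a=(\xi_a+\tilde\xi_a)/(1+\xi_a\tilde\xi_a)$. Write $\bar y=y-\mu$. Then
$$N=N^\circ+\Lambda\bar y,\qquad N^\circ=B\Big(\frac{\xi^2\tilde\xi}{1+\xi\tilde\xi}\Big),\qquad\Lambda_{ka}=\frac{B_{ka}\xi_a^2}{1-\xi_a^2}.$$
Since $|\xi_a|\le2\sqrt{\lambda_j}|\eta_i|$ and $\sum_j\lambda_j^3\le8$,
$$|N^\circ|^2\le C\delta^2\sum_i\eta_i^2\tilde\eta_i^2,\qquad\|\Lambda\|\le C\delta^2,\qquad\sum_a\Lambda_{ka}^2\le C\delta^2\sum_iK_{ki}^2\eta_i^2.$$

Under $\mathbb E^{(\mu)}$ we have $\sqrt w=\mathbb E_a\sqrt w+\bar y_a\partial_a\sqrt w$. Therefore
$$\sqrt w\,(\Lambda\bar y)_k=\sum_a\bar y_a\mathbb E_a(\Lambda_{ka}\sqrt w)+\sum_a\Lambda_{ka}\bar y_a^2\,\partial_a\sqrt w.$$
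By Lemma A.2, the first sum has second moment at most
$$\sum_a\Lambda_{ka}^2\,\mathbb E^{(\mu)}w+\mathbb E^{(\mu)}\Big(\sum_a\Lambda_{ka}(1-\mu_a^2)\partial_a\sqrt w\Big)^2.$$
Multiply by $\tilde\eta_k^2\le\delta^2$ and sum over $k$. We bound the two sums that contain $\partial_a\sqrt w$ using $\|\Lambda\|$ and (A.4). The result is
$$\mathbb E^{(\mu)}\Big[w\sum_k\tilde\eta_k^2N_k^2\Big]\le C\,\mathbb E^{(\mu)}\Big[w\Big(\delta^4\sum_i\eta_i^2\tilde\eta_i^2+\delta^2\sum_{k,i}K_{ki}^2\tilde\eta_k^2\eta_i^2+\delta^6|d|^2\Big)\Big].$$
Consequently, (A.9) is at most
$$C\,\overline{\mathbb E}\{\delta^4|q|^2+\delta^2q^t(K\circ K)q+\delta^6|d|^2\}.$$
Since $\|K\circ K\|\le1$, this proves (A.8).

*Step 2: a test vector.* Put
$$J=\sqrt wLv,\qquad G=\sqrt wLq,\qquad Z_a=H(GB_{\cdot a}),\qquad T=\sum_ay_a\mathbb E_aZ_a.$$
Here $GB_{\cdot a}$ is an entrywise product, and $\mathbb E_a$ now refers to the null. We have $\mathbb E_0|J|^2=\mathsf A$. We also have $HJ=J$, because the prior is carried by $V$. Summation by parts and (A.7) give
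$$\mathbb E_0[J^tT]=\sum_a\mathbb E_0[(\partial_aJ)^tZ_a]=\sum_k\mathbb E_0[G_kD_kJ_k]=\overline{\mathbb E}\sum_kq_k\big(q_k+\langle\eta_ke_k\rangle\big).$$
Now $|\langle\eta_ke_k\rangle|\le(q_k\langle e_k^2\rangle)^{1/2}$. By Cauchy–Schwarz and (A.8),
$$\mathbb E_0[J^tT]\ge\mathsf Q-C\delta\mathsf S.\tag{A.10}$$

Lemma A.2 and $BB^t=K/\nu$ give
$$\mathbb E_0|T|^2\le\nu^{-1}\overline{\mathbb E}\,q^t(H\circ K)q+\mathbb E_0\sum_{k,l}H_{kl}(D_lG_k)(D_kG_l).$$
By (A.7), the last sum is $wL^2$ times the mean of $(\eta^2\tilde\zeta)^tH(\tilde\eta^2\zeta)$ over two independent posterior draws. Since $\|H\|\le1$, symmetry bounds this mean by
$$\sum_k\langle\eta_k^4\rangle\langle\zeta_k^2\rangle\le2\delta^2\sum_kq_k\big(q_k+\langle e_k^2\rangle\big).$$
Using (A.8) again, we obtain
$$\mathbb E_0|T|^2\le\nu^{-1}\overline{\mathbb E}\,q^t(H\circ K)q+C\delta^2\mathsf S.\tag{A.11}$$

*Step 3: conclusion.* Set $\sigma_H=\sigma(\mathbf X,\delta)$ and $\sigma_I=\sigma_H^{1/2}$. If $|q|\ge\delta$, then $q/|q|$ is admissible in Definition 3.1, because $0\le q_k\le\delta^2$. In that case $q^t(H\circ H)q\le\sigma_H|q|^2$, and (3.1) gives
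$$q^t(H\circ I)q\le|q|\Big(\sum_kH_{kk}^2q_k^2\Big)^{1/2}\le\sigma_I|q|^2.$$
If $|q|<\delta$, both quadratic forms are at most $\delta^2$. Hence
$$\overline{\mathbb E}\,q^t(H\circ K)q\le\sigma_K\mathsf Q+m\delta^2.$$
Cauchy–Schwarz, (A.10) and (A.11) now yield
$$\mathsf Q\le(\sigma_K\mathsf A\mathsf Q/\nu)^{1/2}+C\delta(\mathsf S+1)\le\frac{\mathsf Q}2+\frac{\sigma_K\mathsf A}{2\nu}+C\delta(\mathsf S+1).$$
Rearranging proves both assertions. ∎

### A.3. Three interpolations

By (2.1), it suffices to treat weak sequences of priors. Constants may now also depend on the fixed numbers $\varepsilon$ and $\bar\sigma$ chosen below. We use $\mathsf Q\le C(\mathsf A+\delta)$, which follows from (A.5). On each path, $F$ is continuous on $[0,1]$.

The Gaussian model is a limit of layered experiments. With $M$ identity layers of weight $s/M$,
$$\log\ell=\sqrt s\,\eta^tZ_M-\tfrac12s|\eta|^2+O(nM^{-1/2}),\qquad Z_M=M^{-1/2}\sum_{j=1}^My_{\cdot j},$$
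uniformly in $y$ and in $\eta$ satisfying (A.1). For fixed $n$, the central limit theorem shows that $\mathbb E_0\min(1,L)\to R_G(\pi,s)$ as $M\to\infty$.

*Proof of Theorem 4.1.* By monotonicity, we may take $s=1+\varepsilon\le2$. Give layer 0 the link $g$ and weight $1-t$. Give layers $1,\dots,M$ the identity link and weight $st/M$. Lemma A.1 gives
$$F'=\tfrac12\{\varepsilon\mathsf A+(1-t-s^2t/M)\mathsf Q\}+O(\delta)\mathsf S\ge(\varepsilon/2-C\delta-C/M)\mathsf A-C\delta.$$
For small $\delta$ and large $M$, it follows that $F(1)\ge F(0)-C\delta$. Apply (A.3) and let $M\to\infty$ to get
$$R_G(\pi,s)\le R_B(\pi)+2/m+C\delta.$$
Now let $n\to\infty$, and then $m\to\infty$. ∎

*Proof of Theorem 4.3.* Fix $\bar\sigma\in(\sigma,1)$ and $\varepsilon\in(0,1)$. Since $\delta\to0$, we eventually have $\sigma(\mathbf X,\delta)\le\bar\sigma$.

We first make the link linear. Use one layer, with link $(1-t)g+t\,\mathrm{id}$ and weight $\nu=1-\varepsilon t$. By Lemma A.1 and (A.5),
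$$F'=-\tfrac\varepsilon2(\mathsf A-\nu\mathsf Q)+O(\delta)\mathsf S\le-\big\{\tfrac\varepsilon2(1-\sqrt{\bar\sigma})-C\delta\big\}\mathsf A+C\delta\le C\delta.$$
Let $\pi_1$ be the image of $\pi$ under $\eta\mapsto\sqrt{1-\varepsilon}\,\eta$. Let $R_{\rm id}$ be the risk for one identity layer of weight 1. By (A.3),
$$R_B(\pi)\le R_{\rm id}(\pi_1)+2/m+C\delta.\tag{A.12}$$

Next use the prior $\pi_1$, identity links, and the weights
$$\lambda_0=t,\qquad\lambda_1=\dots=\lambda_M=\frac{\nu(t)-t}M,\qquad\nu(t)^2=\bar\sigma t^2+(1-\bar\sigma)(1-\varepsilon+\varepsilon t).$$
These are positive on $(0,1)$, since
$$\nu^2-t^2=(1-\bar\sigma)(1-t)(1+t-\varepsilon).$$
Also $0<\nu(0)\le\nu\le\nu(1)=1$, the derivative $\nu'$ is bounded, and
$$\nu'-\bar\sigma t/\nu=\frac{(1-\bar\sigma)\varepsilon}{2\nu}\ge\frac{(1-\bar\sigma)\varepsilon}2.$$
Lemma A.1 and (A.6) give
$$F'=\tfrac12(\nu'\mathsf A-t\mathsf Q)+O(\delta+1/M)\mathsf S\ge\big\{\tfrac14(1-\bar\sigma)\varepsilon-C\delta-C/M\big\}\mathsf A-C\delta.$$
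Thus $F(1)\ge F(0)-C\delta$ for small $\delta$ and large $M$. Letting $M\to\infty$, we obtain
$$R_{\rm id}(\pi_1)\le R_G(\pi_1,\nu(0))+2/m+C\delta.$$
Combining this with (A.12) gives
$$R_B(\pi)\le R_G\big(\pi,(1-\varepsilon)^{3/2}\sqrt{1-\bar\sigma}\big)+4/m+C\delta.$$
Choose $\varepsilon$ and $\bar\sigma$ so that the information on the right is at least $s$. Let $n\to\infty$, and then $m\to\infty$. ∎

## Appendix B. Proofs of Theorem 4.2 and Corollary 4.4

We use the following case of de Jong (1987, Theorem 5.2). Let $z_i$ be independent, uniformly bounded variables with mean zero and variance one. Let $(a_{ij})$ be symmetric matrices with zero diagonal, with operator norm tending to zero and $\sum_{i<j}a_{ij}^2\to\tau^2>0$. Then $\sum_{i<j}a_{ij}z_iz_j$ converges in law to $N(0,\tau^2)$.

*Proof of Theorem 4.2. The alternative.* Along a subsequence, choose $u\ge0$ with $|u|\le1$, $\|u\|_\infty\to0$ and $u^t(H\circ H)u\to\sigma$. The matrix $H\operatorname{diag}(u)H$ has squared Frobenius norm $u^t(H\circ H)u$. Its diagonal is $(H\circ H)u$, whose length is at least $u^t(H\circ H)u$.

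Let $\Sigma$ be the positive multiple of this matrix with $\|\Sigma\|_F^2=2b^2$. Then $\|\Sigma\|\to0$. Along a further subsequence,
$$\sum_{i<j}\Sigma_{ij}^2\to\tau^2\le(1-\sigma)b^2,\qquad\sum_i\Sigma_{ii}^2\to2(b^2-\tau^2).$$

Let $\eta,\tilde\eta$ be independent $N(0,\Sigma)$ vectors. They lie in $V$, and $\mathbb E\sum_i\eta_i^6\le30b^2\|\Sigma\|\to0$. In probability,
$$\eta^t\Sigma\eta\to2b^2,\quad\sum_i\eta_i^4\to6(b^2-\tau^2),\quad\sum_{i<j}\Sigma_{ij}\eta_i\eta_j\to\tau^2,\quad\sum_i\eta_i^2\tilde\eta_i^2\to2(b^2-\tau^2).\tag{B.1}$$
Indeed, the means have these limits. The variances vanish by the Gaussian Poincaré inequality $\operatorname{Var}f\le\|\Sigma\|\,\mathbb E|\nabla f|^2$. Hence, if $\delta_n\to0$ slowly enough, the weak set
$$\Theta=\Big\{\eta\in V:\ \|\eta\|_\infty\le\delta_n,\ \ |\eta^t\Sigma\eta-2b^2|\le\delta_n,\ \ \sum_i\eta_i^4\le7b^2\Big\}$$
has probability tending to one. Let $\pi$ be $N(0,\Sigma)$ conditioned on $\Theta$.

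*The Gaussian risk.* The statistic $(Y^t\Sigma Y-\operatorname{tr}\Sigma)/(2b)$ is asymptotically standard normal under the null. Under $\eta\in\Theta$, it is shifted by $sb+o(1)$, plus a centered term whose variance is $O(\|\Sigma\|)$. Both estimates are uniform over $\Theta$. Rejecting above $sb/2$ proves the claim about $R_G$.

*The binary risk.* Take $\delta\to0$ as in (A.1), and put $\varepsilon=\sqrt\delta$. Apply Lemma A.1 to one layer with link $(1-t)g+t\,\mathrm{id}$ and weight $1+\varepsilon t$. Here $\mathsf Q\le7mb^2$, so
$$F'\ge(\varepsilon/2-C\delta)\mathsf A-C\varepsilon\mathsf Q\ge-o(1).$$
Since $m$ is arbitrary, (A.3) gives
$$R_B(\Theta)\ge\mathbb E_0\min(1,L)-o(1),$$
where $L$ is the $\pi$-integrated likelihood ratio for signs with means $\xi=\sqrt{1+\varepsilon}\,\eta$.

Expanding the logarithm and then removing the conditioning, we find
$$\mathbb E_0L^2=\iint\prod_i(1+\xi_i\tilde\xi_i)\,d\pi\,d\pi\le(1+o(1))\,\mathbb E\exp\Big\{(1+\varepsilon)\eta^t\tilde\eta-\big(\tfrac12-o(1)\big)\sum_i\eta_i^2\tilde\eta_i^2\Big\}.$$
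Locally uniformly in $x$,
$$\mathbb Ee^{x\eta^t\tilde\eta}=\det(I-x^2\Sigma^2)^{-1/2}\to e^{x^2b^2}.$$
This provides uniform integrability, so (B.1) gives $\limsup\mathbb E_0L^2\le e^{\tau^2}$. If $\tau=0$, then $L\to1$ in $L^2$.

Suppose $\tau>0$, and let $W=\sum_{i<j}\Sigma_{ij}y_iy_j$. Under the null, $W$ converges in law to $N(0,\tau^2)$. Under the mixture, expand $W$ in powers of $y-\xi$. The constant term tends to $\tau^2$ by (B.1). The linear term has second moment $O(\|\Sigma\|)$. The quadratic term converges to $N(0,\tau^2)$ by de Jong's theorem, along any sequence in $\Theta$. Thus the limit law of $W$ under the mixture is $N(\tau^2,\tau^2)$.

Since $L$ is uniformly integrable, every subsequential null limit $(L_\infty,W_\infty)$ satisfies
$$\mathbb E[L_\infty\mid W_\infty]=e^{W_\infty-\tau^2/2}.$$
The right side has second moment $e^{\tau^2}\ge\mathbb EL_\infty^2$, so it equals $L_\infty$. In both cases, therefore, $\mathbb E_0\min(1,L)\to2\Phi(-\tau/2)$, and
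$$\liminf R_B(\Theta)\ge2\Phi\big(-\tfrac12b\sqrt{1-\sigma}\big).$$
The matching upper bound is trivial when $\sigma=1$. Otherwise it follows from Theorem 4.3 and the bound on $R_G$. ∎

*Proof of Corollary 4.4.* The efficiency formula and part 1 follow directly from Theorems 4.1–4.3. For part 2, apply Theorem 4.2 with $b=k$, for $k=1,2,\dots$. Choose increasing indices $n_k$ at which the alternative lies in $\{\|\eta\|_\infty\le1/k\}$ and
$$R_B(\Theta)\ge1-1/k,\qquad R_G(\Theta,k^{-1/2})\le2\Phi(-\sqrt k/2)+1/k.$$
Monotonicity in $s$ completes the proof. ∎

## Appendix C. Proofs for Section 5

For a function $f$ on $\{-1,1\}^n$, define $(\mathcal Tf)(y)=\mathbb E^{(y/3)}f$. The next lemma is a reverse hypercontractive inequality of the kind studied by Borell (1982) and Mossel, Oleszkiewicz and Sen (2013).

**Lemma C.1.** *For $f>0$ and $\mu\in[-1,1]^n$,*
$$\mathbb E^{(\mu)}[1/\mathcal T(f^2)]\le(\mathbb E^{(\mu/3)}f)^{-2}.$$

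*Proof.* For $n=1$, scale $f$ to the form $1+by$ with $|b|<1$, and put $x=b\mu/3$. The claim becomes
$$(1+x)^2(1+b^2-2x)\le(1+b^2)^2-\tfrac49b^2.$$
This follows from $(1+x)^2(1-2x)=1-3x^2-2x^3\le1$ and
$$(1+x)^2\le\tfrac{10}9(1+b^2)\le\tfrac{14}9+b^2.$$

For general $n$, let $\mathcal T_*$ act on the last $n-1$ coordinates. Let $\bar f$ be the average of $f$ over the first coordinate, taken with mean $\mu_1/3$. The case $n=1$ and Minkowski's inequality give
$$\mathbb E^{(\mu_1)}[1/\mathcal T(f^2)]\le\big\{\mathbb E^{(\mu_1/3)}[\mathcal T_*(f^2)^{1/2}]\big\}^{-2}\le1/\mathcal T_*(\bar f^2).$$
Induction completes the proof. ∎

*Proof of Theorem 5.1.* Constants now depend only on $\theta$ and $\delta$. The assumptions on the link imply that, for all real $u$,
$$|u-g(u)|\le Cug(u),\qquad ug(u)\ge c\min(u^2,|u|).\tag{C.1}$$

*Step 1: reduction to half-spaces.* Form a set $\mathcal U$ of unit vectors in $V$ as follows. Take $\pm He_i/\sqrt{H_{ii}}$ for each row with $H_{ii}\ge h/p$, where $e_i$ is the $i$th coordinate vector. Add an orthonormal basis of $V$ and its negative. Since $\operatorname{tr}H=p$, the set $\mathcal U$ has at most $4p^2/h$ elements.

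Suppose $|\eta_i|\ge\delta$. If $H_{ii}\ge h/p$, one of the first vectors has inner product at least $\delta/\sqrt h$ with $\eta$. Otherwise $|\eta|\ge\delta\sqrt{p/h}$, and one of the basis vectors does. Thus $S_\delta$ is covered by the half-spaces
$$\Theta_z=\{\eta\in V:z^t\eta\ge\delta/\sqrt h\},\qquad z\in\mathcal U.$$
In the Gaussian model, reject when $\max_{z\in\mathcal U}z^tY>\delta/(2\sqrt h)$. The risk is at most $(4p^2/h+1)e^{-\delta^2/(8h)}$, which proves the Gaussian bound.

*Step 2: every mixture over a half-space has a large second moment.* Let $\pi$ be a finitely supported probability on $\Theta_z$. Put $\mu=g(\eta)$ and $x=\eta/|\eta|$. For $0\le\lambda\le1/9$, let $\Pi=\prod_i(1+\lambda\mu_i\tilde\mu_i)>0$, and let $\Pi_{-i}$ omit the $i$th factor. Define
$$F_0=\iint\Pi,\qquad F_1=\iint\frac\Pi{|\eta||\tilde\eta|},\qquad F_2=\iint x^t\tilde x\,\Pi,$$
where the integrals are with respect to $\pi\otimes\pi$. Clearly $F_2\le F_0$.

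Let $\ell=\prod_i(1+\sqrt\lambda\mu_iy_i)$. Then
$$F_2=\mathbb E_0\Big|\int x\ell\,d\pi\Big|^2\ge\mathbb E_0\Big(\int z^tx\,\ell\,d\pi\Big)^2\ge\frac{\delta^2}hF_1.\tag{C.2}$$
For a scalar or vector function $f$ of $\eta$, put
$$\|f\|_i^2=\mathbb E_0\Big|\int f\ell_{-i}\,d\pi\Big|^2=\iint f^t\tilde f\,\Pi_{-i}.$$
This is a seminorm. For scalar functions, $|f_1|\le f_2$ implies $\|f_1\|_i\le\|f_2\|_i$. Differentiating in $\lambda$ gives
$$F_1'=\sum_i\big\|\mu_i/|\eta|\big\|_i^2,\qquad F_2'=\sum_i\|x\mu_i\|_i^2\ge\frac1h\sum_i\|x_i\mu_i\|_i^2.$$
The inequality holds because every $v\in V$ satisfies $v_i^2\le h|v|^2$.

By (C.1), $\big|x_i-\mu_i/|\eta|\big|\le Cx_i\mu_i$. Hence
$$F_2=\sum_i\big(\|x_i\|_i^2+\lambda\|x_i\mu_i\|_i^2\big)\le2F_1'+ChF_2'.$$
With (C.2), this shows that $\Psi=F_1+hF_2$ satisfies $\Psi\le Ch\Psi'$. Therefore $\Psi(1/9)\ge e^{c/h}\Psi(1/18)$. Since $hF_2\le\Psi\le ChF_2$, we get
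$$F_0(1/9)\ge c\,e^{c/h}F_2(1/18).$$

The polynomial $F_2$ has nonnegative coefficients, as is seen by expanding $\Pi$. Its linear coefficient is $\|\int x\mu^t\,d\pi\|_F^2$. This matrix has rank at most $p$, so the coefficient is at least $(\int x^t\mu\,d\pi)^2/p$. By (C.1), $x^t\mu\ge c\min(|\eta|,1)\ge c\delta$. We conclude that, for every such $\pi$,
$$F_0(1/9)\ge\Delta^2,\qquad\text{where }\Delta^2=cp^{-1}e^{c/h}.\tag{C.3}$$

*Step 3: the test.* Consider the closed convex hull in $L^2(\mathbb P_0)$ of the functions $\prod_i(1+g(\eta_i)y_i/3)$, $\eta\in\Theta_z$. By (C.3), every element has norm at least $\Delta$. Let $f_z>0$ be the element of least norm, rescaled to have norm one. The projection inequality gives
$$\mathbb E^{(g(\eta)/3)}f_z\ge\Delta\qquad\text{for all }\eta\in\Theta_z.$$
The statistic $W_z=\mathcal T(f_z^2)$ has $\mathbb E_0W_z=1$. By Lemma C.1, $\mathbb E_\eta[1/W_z]\le\Delta^{-2}$ on $\Theta_z$. Reject when $\max_zW_z>\Delta$. Markov's inequality bounds the risk by $(4p^2/h+1)/\Delta$, which is at most $Cp^3e^{-c/h}$ after decreasing $c$. ∎

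*Proof of Theorem 5.2.* By Theorem 5.1, we can let $\delta_n\to0$ so slowly that $R_B(S_{\delta_n})$ and $R_G(S_{\delta_n},1)$ tend to zero. Let $\Theta_0$ be the restriction of the alternative to $V\setminus S_{\delta_n}$. A prior is restricted without renormalization, and an empty restriction has risk zero. Taking the maximum of two tests shows that, in either model,
$$R(\Theta_0)\le R(\Theta)\le R(\Theta_0)+R(S_{\delta_n}).$$
The alternative $\Theta_0$ is weak, and $\sigma\le\limsup h=0$. So (4.1) holds for $\Theta_0$, and hence for $\Theta$. ∎

*Proof of Corollary 5.4.* Hall and Jin (2010, Theorems 3.1 and 4.2) consider an observation from $N(\mu,\Gamma)$, with $\Gamma$ as in the corollary. The mean has $p^{1-\alpha}$ uniformly placed entries equal to $\sqrt{2\varrho\log p}$, where $\varrho\in(0,1)$. They prove that the Bayes risk tends to one if $\gamma_0\varrho<\rho^*(\alpha)$, and to zero if $\gamma_0\varrho>\rho^*(\alpha)$. Since $\gamma_0\ge1$, monotonicity in the information covers $\varrho\ge1$ as well.

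If $\mathbf X^t\mathbf X=r\Gamma^{-1}$, sufficiency reduces our Gaussian model to theirs, with $\varrho=s\kappa^2t$. A Gaussian experiment becomes more informative as $\mathbf X^t\mathbf X$ increases in the positive semidefinite order, so the factor $1+o(1)$ does not move the boundary. Apply Theorem 5.2 with $\varepsilon$ small. ∎
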